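\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oP}{\overline{\Phi}}

\begin{document}

\title{Tail comparison in Pisier's Gaussian inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ and $B$ be independent standard normal vectors in $\R^n$, let $f$ be an $L$-Lipschitz, a.e.\ differentiable map into a separable Banach space, and set $X=\Vert f(A)-f(B)\Vert$ and $Y=\frac{\pi}{2}\Vert f'(A)B\Vert$. Pisier's inequality compares $X$ and $Y$ through convex functions. We compare their tails directly, assuming nothing about the distribution of $Y$: $\PP\{X>t+21L\}\leq\PP\{Y>t\}$ whenever the right side is at most $1/2$, and $\EE X$ exceeds the \emph{median} of $Y$ by at most $17L$. For suprema of convex functions, Lipschitz or not, the tails compare up to a dilation by $1+\eps$ and a factor $C\eps^{-2}$, where $0<\eps\leq1$. For a single convex function we obtain exact stochastic domination: $\PP\{f(A)-\MM f(A)>t\}\leq\PP\{\frac{\pi}{2}|Z||\nabla f(A)|>t\}$ for all $t>0$, with $Z$ an independent standard normal variable. The constant $\pi/2$ is best possible in each of these tail bounds.
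\end{abstract}

\section{Introduction}

\noindent\underline{From majorization to tails}

\smallskip

Suppose that $X$ and $Y$ are real random variables and that $\EE\psi(X)\leq\EE\psi(Y)$ for every non-decreasing convex $\psi\geq0$. One would like to conclude that $\PP\{X>t\}$ is not much larger than $\PP\{Y>t\}$. Kemperman \cite[p.~797]{SW} and Pinelis \cite{Pin} proved this under concavity conditions on the tail of $Y$. Without such conditions, what can be said is that the quantile functions satisfy
\begin{equation}
H_X(x)\leq\frac{1}{1-x}\int_x^1H_Y(u)\,du,\qquad 0<x<1.\label{HL}
\end{equation}
See Fresen \cite[Propositions 2--4]{Fr2}, where the bound is shown to be sharp for each $Y$, and \cite{BD,MN} for earlier forms. The right side of (\ref{HL}) can be far larger than $H_Y(x)$, and it is infinite when $\EE Y=\infty$.

\bigskip

\noindent\underline{The main example: Pisier's inequality}

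\smallskip

Let $A$ and $B$ be independent standard normal vectors in $\R^n$, let $E$ be a separable Banach space, and let $f:\R^n\rightarrow E$ be differentiable a.e. Fix a convex $1$-Lipschitz function $\varphi:E\rightarrow\R$, for instance the norm, and put
\begin{equation}
X=\varphi\left(f(A)-f(B)\right),\qquad Y=\varphi\left(\frac{\pi}{2}f'(A)B\right).\label{XY}
\end{equation}
If $f$ is locally Lipschitz then, by Pisier's inequality \cite{Pis}, $Y$ majorizes $X$ in the above sense. When $E=\R$, the variable $f'(A)B$ is distributed as $Z|\nabla f(A)|$, with $Z$ standard normal and independent of $A$. This case motivates \cite{Fr2}, where the aim is to recover tail probabilities up to a constant factor. Any argument that uses majorization alone has two limitations.

\noindent$\bullet$ It needs regularity of the tail of $Y$, or of an upper bound for that tail, as in \cite[Propositions 5--8]{Fr2} and \cite[Theorem 10]{Fr1}.

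\noindent$\bullet$ It cannot place any quantile of $X$ below $\EE Y$. For vector valued $f$ this is a serious loss even when $f$ is $1$-Lipschitz, since $Y$ can have median $0$ and mean of order $\sqrt n$.

\bigskip

\noindent\underline{Other approaches}

\smallskip

A standard way to ignore a set on which the gradient is large is to restrict $f$ to a set $\Omega$ on which it is $L$-Lipschitz, and then extend it. Bobkov, Nayar and Tetali \cite{BNT} developed this for real valued functions. For convex $f$ they obtain deviation bounds of the form $C\exp(-ct^2/L^2)+C\PP\{|\nabla f(A)|>L\}$. For other refinements of Gaussian concentration for convex functions see \cite{PV,Val}.

When $E=\R$, extension combines well with Pisier's inequality and gives bounds like Theorem \ref{main} below. For vector valued maps it does not. An extension $\tilde f$ controls the operator norm of $\tilde f'(x)$, whereas the relevant quantity is $\EE\Vert\tilde f'(x)B\Vert$, which may be of order $L\sqrt n$ off $\Omega$. If $\Omega$ is convex, Caffarelli's contraction theorem \cite{Caf00} transfers Pisier's inequality to the Gaussian measure conditioned on $\Omega$. But the set on which $\EE\Vert f'(x)B\Vert$ is small need not even be connected.

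\bigskip

\noindent\underline{What is proved here}

\smallskip

We show that for the pair (\ref{XY}) the averaging in (\ref{HL}) can be removed. The hypotheses concern $f$ only, and no constant depends on $n$ or $E$.

\noindent$\bullet$ If $f$ is $L$-Lipschitz on a Borel set $\Omega$, then for all $t\in\R$ and $\eps>0$ (Theorem \ref{main}),
\[
\PP\{X>t+\eps L\}\leq(2+4/\eps)^2\left(\PP\{Y>t\}+\PP\{A\notin\Omega\}\right).
\]

\noindent$\bullet$ If $f$ is $L$-Lipschitz on $\R^n$, then $H_X(x)\leq H_Y(x)+21L$ for all $x\in[1/2,1)$. Moreover, the inequality $\EE X\leq\EE Y$ nearly holds without the second expectation: $\PP\{Y<\EE X-sL\}\leq2e^{-s/12}$ for all $s>0$ (Theorem \ref{lip}).

\noindent$\bullet$ For the supremum of a countable family of convex functions, with no Lipschitz or integrability assumption, $\PP\{X>(1+\eps)t\}\leq180\eps^{-2}\PP\{Y>t\}$ for all $t>0$ and $0<\eps\leq1$ (Theorem \ref{process}).

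\noindent$\bullet$ For a single convex function nothing is lost: $f(A)-\MM f(A)$ is stochastically dominated by $\frac{\pi}{2}|Z||\nabla f(A)|$ (Theorem \ref{convex}).

\smallskip

\noindent Proposition \ref{sharp} shows that $\pi/2$ cannot be lowered in the comparisons of tails, and that for general $f$ a shift proportional to $L$ is needed.

The first three statements rest on one observation. The optimal transport map from the Gaussian measure to its conditioning on an \emph{arbitrary} set has a derivative whose mean Hilbert--Schmidt distance from the identity is bounded in terms of the measure of the set alone, and Pisier's inequality tolerates precisely this kind of error. The bound comes from the remainder term in the transport proof of Talagrand's inequality \cite{Tal,CE}, which has been used before in stability estimates, for example in \cite{FIL}. The last statement is proved differently, by the localization method of Lov\'asz and Simonovits \cite{LS} and an inequality on circles.

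\section{Notation and basic comments}

We write $\gamma$ for the law of $A$, $|\cdot|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, $\oP=1-\Phi$, and $x_+=\max\{x,0\}$. The symbol $\MM$ stands for any median, and $H_Y(x)=\inf\{t:\PP\{Y\leq t\}\geq x\}$. Unless stated otherwise, $E$, $\varphi$, $X$ and $Y$ are as in (\ref{XY}).

We use Pisier's inequality in the following form. If $E$ is finite dimensional, $F:\R^n\rightarrow E$ is locally Lipschitz and $\psi:E\rightarrow[0,\infty)$ is convex, then
\begin{equation}
\EE\psi\left(F(A)-F(B)\right)\leq\EE\psi\left(\frac{\pi}{2}F'(A)B\right).\label{pisier}
\end{equation}
The argument of Maurey and Pisier applies in this generality. Put $A_\theta=A\sin\theta+B\cos\theta$ and $B_\theta=A\cos\theta-B\sin\theta$, so that $(A_\theta,B_\theta)$ has the law of $(A,B)$. By the theorems of Rademacher and Fubini, $F(A)-F(B)=\int_0^{\pi/2}F'(A_\theta)B_\theta\,d\theta$ almost surely, and Jensen's inequality gives (\ref{pisier}).

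Let $W$ be a $\lambda$-Lipschitz real function of a standard normal vector, and let $a,s\geq0$. If $\PP\{W>t\}\leq\oP(a)$, then the isoperimetric inequality \cite{Bor,ST} gives
\begin{equation}
\PP\{W>t+\lambda s\}\leq\oP(a+s)\leq\oP(a)\min\left\{2\oP(s),e^{-as-s^2/2}\right\}.\label{iso}
\end{equation}
The two bounds in the minimum come from log-concavity of $\oP$ and from a change of variables. Integrating the first of them,
\begin{equation}
\EE(W-t)_+\leq\lambda\sqrt{2/\pi}\;\PP\{W>t\}\qquad\text{whenever }\PP\{W>t\}\leq1/2.\label{excess}
\end{equation}
Also $\EE e^{u(W-\EE W)}\leq e^{u^2\lambda^2/2}$ for all $u\in\R$, see \cite{Led}. By the inequalities of Markov and Jensen it follows that, for any event $Q$ of positive probability,
\begin{equation}
\PP\{W>\EE W+\lambda s\}\leq e^{-s^2/2},\qquad \EE W\leq\EE(W\mid Q)+\lambda\sqrt{2\ln(1/\PP(Q))}.\label{conc}
\end{equation}

Three further results will be used.

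\noindent$\bullet$ \emph{Transport} \cite{Bre,Caf92,CEF}. If $\rho$ is a smooth, strictly positive probability density with respect to $\gamma$, there is a $C^1$ map $T:\R^n\rightarrow\R^n$, the gradient of a convex function, that sends $\gamma$ to $\rho\gamma$ and satisfies
\begin{equation}
e^{-|x|^2/2}=\rho(T(x))\,e^{-|T(x)|^2/2}\det T'(x).\label{MA}
\end{equation}

\noindent$\bullet$ \emph{Contraction} \cite{Caf00}. If a probability measure on an open interval $J$ has a density equal to $e^{-s^2/2}$ times a positive log-concave function, then the increasing bijection $\R\rightarrow J$ that sends the standard normal law to this measure is $1$-Lipschitz.

\noindent$\bullet$ \emph{Localization} \cite{LS}, \cite[Lemma 2.1]{KLS}. If $g_1,g_2$ are lower semicontinuous, Lebesgue integrable functions on $\R^n$ with positive integrals, then there are $y,z\in\R^n$ and an affine $\ell:[0,1]\rightarrow[0,\infty)$ such that $\int_0^1g_i((1-s)y+sz)\ell(s)^{n-1}ds>0$ for $i=1,2$.

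\smallskip

Finally, in Theorems \ref{main} and \ref{lip} we may assume that $E=\ell_\infty^m$ and $L=1$. Indeed, taking supporting functionals at a countable dense set, we can write $\varphi=\sup_j(\ell_j+a_j)$ with $\ell_j\in E^*$, $\Vert\ell_j\Vert\leq1$ and $a_j\in\R$. Replace $f$ by $(\ell_j\circ f)_{j\leq m}$ and $\varphi$ by $y\mapsto\max_{j\leq m}(y_j+a_j)$. Lipschitz constants do not increase, and the resulting variables satisfy $Y_m\leq Y$ and $X_m\uparrow X$, so the conclusions pass to the limit. To make $L=1$, use $f/L$ and $\varphi(L\,\cdot)/L$.

\section{Results}

We begin with a version of (\ref{pisier}) for a measure that need not satisfy any Poincar\'e inequality.

\begin{proposition}\label{key}
Let $E$ be finite dimensional and let $f:\R^n\rightarrow E$ be $1$-Lipschitz. Let $\rho$ be a bounded probability density with respect to $\gamma$, and $D=\int\rho\ln\rho\,d\gamma$. Let $U$ and $V$ have law $\rho\gamma$, with $U,V,B$ independent, and set
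\[
X_\rho=\varphi\left(f(U)-f(V)\right),\qquad Y_\rho=\varphi\left(\frac{\pi}{2}f'(U)B\right).
\]
Then for all $t\in\R$ and $\eps>0$,
\begin{align}
\EE(X_\rho-t-\eps)_+&\leq\EE(Y_\rho-t)_++\left(\pi+\frac{\pi^2}{8\eps}\right)D,\label{key1}\\
\EE X_\rho&\leq\EE Y_\rho+\pi D+\frac{\pi}{2}\sqrt{2D}.\label{key2}
\end{align}
\end{proposition}

\begin{proof}
By mollifying $\rho$, adding a small constant and normalizing, we obtain uniformly bounded smooth densities, each bounded away from $0$, that converge to $\rho$ a.e. Since $f$ and $\varphi$ are Lipschitz, every term of (\ref{key1}) converges by dominated convergence. So in proving (\ref{key1}) we may assume that $\rho$ is smooth and $\ln\rho$ is bounded.

Let $T$ be as in (\ref{MA}) and $v(x)=T(x)-x$. The matrix $T'(x)$ is symmetric, with eigenvalues $\lambda_j(x)>0$. Put
\[
\Delta(x)=\sum_{j=1}^n\left(\lambda_j(x)-1-\ln\lambda_j(x)\right)\geq0.
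\]
Taking logarithms in (\ref{MA}),
\[
\ln\rho(T(x))=\Delta(x)+\frac12|v(x)|^2+\left(\langle x,v(x)\rangle-\operatorname{div}v(x)\right).
\]
Let $\chi_k(x)=\chi(x/k)$, where $\chi:\R^n\rightarrow[0,1]$ is smooth, compactly supported and equal to $1$ near $0$. Since $|v|\in L^1(\gamma)$, integration by parts gives
\[
\int\chi_k\left(\langle x,v\rangle-\operatorname{div}v\right)d\gamma=\int\langle\nabla\chi_k,v\rangle\,d\gamma\rightarrow0.
\]
Multiplying the previous identity by $\chi_k$, integrating, and using Fatou's lemma, we get
\begin{equation}
\int\Delta\,d\gamma\leq\int\ln\rho(T(x))\,d\gamma(x)=D.\label{deficit}
\end{equation}
Let $h(x)$ be the Hilbert--Schmidt norm of $T'(x)-I$. Each $\lambda_j$ is at most $1+h$, so
\begin{equation}
\Delta=\sum_j\int_1^{\lambda_j}\frac{s-1}{s}\,ds\geq\sum_j\frac{(\lambda_j-1)^2}{2\max\{1,\lambda_j\}}\geq\frac{h^2}{2(1+h)}.\label{HS}
\end{equation}

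The map $F=f\circ T$ is locally Lipschitz. As $T(A)$ has a density, $f$ is almost surely differentiable at $T(A)$, and then $F'(A)=f'(T(A))T'(A)$. Since $f$ and $\varphi$ are $1$-Lipschitz,
\[
\varphi\left(\frac{\pi}{2}F'(A)B\right)\leq\varphi\left(\frac{\pi}{2}f'(T(A))B\right)+R,\qquad R=\frac{\pi}{2}\left|(T'(A)-I)B\right|.
\]
Now $(T(A),T(B))$ has the law of $(U,V)$, and $(T(A),B)$ has the law of $(U,B)$. Hence (\ref{pisier}) with $\psi=(\varphi-t-\eps)_+$ yields
\[
\EE(X_\rho-t-\eps)_+\leq\EE(Y_\rho-t)_++\EE(R-\eps)_+.
\]
Let $r(x)=\EE\left((R-\eps)_+\mid A=x\right)$. We have $\EE(R^2\mid A=x)=\pi^2h(x)^2/4$, and $(R-\eps)_+$ is at most $R$ and at most $R^2/(4\eps)$. Therefore $r\leq\pi h/2$ and $r\leq\pi^2h^2/(16\eps)$, so that
\[
(1+h)r\leq\left(\frac{\pi^2}{16\eps}+\frac{\pi}{2}\right)h^2.
\]
By (\ref{HS}), $r\leq(\pi+\pi^2/(8\eps))\Delta$, and (\ref{key1}) follows from (\ref{deficit}). For (\ref{key2}), add $t$ to both sides of (\ref{key1}), let $t\rightarrow-\infty$, and optimize over $\eps$.
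\end{proof}

\begin{theorem}\label{main}
Let $f:\R^n\rightarrow E$ be differentiable a.e., and suppose that its restriction to a Borel set $\Omega$ is $L$-Lipschitz, where $L>0$. Then for all $t\in\R$ and $\eps>0$,
\[
\PP\{X>t+\eps L\}\leq\left(2+\frac{4}{\eps}\right)^2\left(\PP\{Y>t\}+\PP\{A\notin\Omega\}\right).
\]
\end{theorem}

\begin{proof}
Assume that $E=\ell_\infty^m$ and $L=1$, and write $p=\PP\{Y>t\}$ and $q=\PP\{A\notin\Omega\}$. We may suppose that $2p+q<1$. Extend the restriction of $f$ to $\Omega$, coordinate by coordinate, to a $1$-Lipschitz map $\tilde f$ on $\R^n$. The derivatives of $f$ and $\tilde f$ agree at every density point of $\Omega$ where both exist, hence a.e.\ on $\Omega$. Define
\[
p(x)=\PP\left\{\varphi\left(\frac{\pi}{2}f'(x)B\right)>t\right\},\qquad S=\left\{x\in\Omega:f'(x)=\tilde f'(x),\ p(x)\leq\frac12\right\}.
\]
Since $\EE p(A)=p$, Markov's inequality shows that $\delta=1-\gamma(S)$ is at most $2p+q$.

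Apply Proposition \ref{key} to $\tilde f$ and $\rho=1_S/\gamma(S)$. Here $D=\ln(1/\gamma(S))\leq\delta/\gamma(S)$. For $x\in S$ the function $b\mapsto\varphi(\frac{\pi}{2}f'(x)b)$ is $\frac{\pi}{2}$-Lipschitz, so by (\ref{excess}),
\[
\EE(Y_\rho-t)_+\leq\frac{1}{\gamma(S)}\int_S\sqrt{\frac{\pi}{2}}\,p(x)\,d\gamma(x)\leq\sqrt{\frac{\pi}{2}}\,\frac{p}{\gamma(S)}.
\]
Markov's inequality and (\ref{key1}), with $\eps/2$ in place of $\eps$, now give
\[
\gamma(S)\,\PP\{X_\rho>t+\eps\}\leq\frac{2}{\eps}\left[\sqrt{\frac{\pi}{2}}\,p+\left(\pi+\frac{\pi^2}{4\eps}\right)\delta\right].
\]
Conditionally on $\{A\in S,B\in S\}$, the variable $X$ has the law of $X_\rho$. Consequently
\begin{align*}
\PP\{X>t+\eps\}&\leq2\delta+\gamma(S)^2\,\PP\{X_\rho>t+\eps\}\\
&\leq\left(4+\frac{\sqrt{2\pi}+4\pi}{\eps}+\frac{\pi^2}{\eps^2}\right)(p+q).
\end{align*}
Both $\sqrt{2\pi}+4\pi$ and $\pi^2$ are less than $16$.
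\end{proof}

Taking $t=0$ and $\varphi$ to be the distance to a non-empty closed convex set $K\subset E$, Theorem \ref{main} compares the probability that $f(A)-f(B)$ lies outside the $\eps L$-neighbourhood of $K$ with the probability that $\frac{\pi}{2}f'(A)B$ lies outside $K$. When $f$ is Lipschitz everywhere, the coefficient can be traded for a larger shift.

\begin{theorem}\label{lip}
Let $f:\R^n\rightarrow E$ be $L$-Lipschitz and differentiable a.e.

\noindent I. For all $x\in(0,1)$,
\[
\EE X\leq H_Y(x)+12L\ln(2/x).
\]
In particular $\EE X\leq\MM Y+17L$, and $\PP\{Y<\EE X-sL\}\leq2e^{-s/12}$ for all $s>0$.

\noindent II. If $\PP\{Y>t\}\leq1/2$, then
\[
\PP\{X>t+21L\}\leq\PP\{Y>t\}.
\]

\noindent III. For each $\eps>0$ there is $p_0>0$, depending only on $\eps$, such that $21$ may be replaced by $\eps$ in II whenever $\PP\{Y>t\}\leq p_0$.
\end{theorem}

\begin{proof}
Assume that $E=\ell_\infty^m$ and $L=1$. Then $X$ is a $\sqrt2$-Lipschitz function of $(A,B)$, and for fixed $A$ the variable $Y$ is a $\frac{\pi}{2}$-Lipschitz function of $B$.

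For I, let $t=H_Y(x)$, $d=\ln(2/x)$ and
\[
S=\left\{a\in\R^n:\PP\{Y\leq t\mid A=a\}\geq x/2\right\}.
\]
From $x\leq\PP\{Y\leq t\}\leq\gamma(S)+x/2$ we get $\gamma(S)\geq e^{-d}$. By (\ref{conc}), $\EE(Y\mid A=a)\leq t+\frac{\pi}{2}\sqrt{2d}$ for $a\in S$. Using (\ref{conc}) for $X$, and then (\ref{key2}) with $\rho=1_S/\gamma(S)$,
\begin{align*}
\EE X&\leq\EE(X\mid A\in S,B\in S)+2\sqrt{2d}\\
&\leq\EE(Y\mid A\in S)+\pi d+\left(\frac{\pi}{2}+2\right)\sqrt{2d}\leq t+\pi d+(\pi+2)\sqrt{2d}.
\end{align*}
As $d\geq\ln2$ we have $\sqrt{2d}\leq1.7d$, and the right side is at most $t+12d$. The two special cases follow by taking $x=1/2$, and $x=2e^{-s/12}$ when this is less than $1$.

For II, let $p=\PP\{Y>t\}$. Since $H_Y(1/2)\leq t$, part I and (\ref{conc}) give
\[
\PP\{X>t+21\}\leq\PP\{X>\EE X+4\}\leq e^{-4}<1/32.
\]
This settles the case $p\geq1/32$. If $p<1/32$, then $\PP\{X>t+2\}\leq16p<1/2$ by Theorem \ref{main}, and (\ref{iso}) gives $\PP\{X>t+6\}\leq16pe^{-4}\leq p$.

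For III, let $K=(2+8/\eps)^2$, so that $\PP\{X>t+\eps/2\}\leq Kp$. This suffices if $p=0$. For small $p>0$ write $Kp=\oP(a)$ with $a\geq0$. By (\ref{iso}), $\PP\{X>t+\eps\}\leq Kp\exp(-a\eps/\sqrt8)$, and $a\rightarrow\infty$ as $p\rightarrow0$.
\end{proof}

To see how much can be lost in (\ref{HL}), let $\eta(s)=\min\{s_+,1\}$ and define a map into the Euclidean space $\mathbb{C}^n$ by
\[
f(x_0,x_1,\ldots,x_n)=n^{-1/2}\eta(x_0)\left(e^{i\sqrt n\,x_j}\right)_{j=1}^n.
\]
Then $|f'(x)b|^2=\eta'(x_0)^2b_0^2+\eta(x_0)^2\sum_{j\geq1}b_j^2$, so $f$ is $1$-Lipschitz. With $\varphi$ the norm, $H_Y(1/2)=0$ and $\EE Y\geq c\sqrt n$. Thus (\ref{HL}) bounds $H_X(1/2)$ by a quantity of order $\sqrt n$, and Theorem \ref{lip} bounds it by a constant.

Part I has geometric content even when $H_Y(x)=0$. Let $S\subset\R^n$ be a non-empty open set, with any number of components, and let $d_S(x,y)$ be the infimum, over polygonal paths from $x$ to $y$, of the length travelled outside $S$. Although $|A-B|$ is about $\sqrt{2n}$,
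\[
\EE\,d_S(A,B)\leq12\ln\left(2/\gamma(S)\right).
\]
Indeed, let $(q_j)$ be dense in $\R^n$. The map $x\mapsto(d_S(x,q_j))_{j\leq m}\in\ell_\infty^m$ is $1$-Lipschitz and locally constant on $S$. With $\varphi$ the norm, $Y=0$ when $A\in S$, and $X$ increases to $d_S(A,B)$ as $m\rightarrow\infty$.

We turn to convex functions, for which the Lipschitz constant disappears from the statement.

\begin{theorem}\label{process}
Let $(f_i)$ be a countable family of real functions on $\R^n$, each of which is convex or concave. Then for all $t>0$ and $0<\eps\leq1$,
\[
\PP\left\{\sup_i\left(f_i(A)-f_i(B)\right)>(1+\eps)t\right\}\leq\frac{180}{\eps^2}\,\PP\left\{\frac{\pi}{2}\sup_i\langle\nabla f_i(A),B\rangle>t\right\}.
\]
\end{theorem}

\begin{proof}
It is enough to treat a finite family. Let $f=(f_i)_{i\leq m}$, with values in $\ell_\infty^m$, and $\varphi(y)=\max_iy_i$. Let $\Omega$ be the set of points at which every $f_i$ is differentiable with $|\nabla f_i|\leq t$. For $x,y\in\Omega$ the number $f_i(x)-f_i(y)$ lies between $\langle\nabla f_i(x),x-y\rangle$ and $\langle\nabla f_i(y),x-y\rangle$, so $f$ is $t$-Lipschitz on $\Omega$. For a.e.\ $x\notin\Omega$ some $|\nabla f_i(x)|$ exceeds $t$, and then
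\[
\PP\{Y>t\mid A=x\}\geq\oP(2/\pi)>1/4.
\]
Hence $\PP\{A\notin\Omega\}\leq4\PP\{Y>t\}$. Apply Theorem \ref{main} with $L=t$, noting that $5(2+4/\eps)^2\leq180\eps^{-2}$.
\end{proof}

Adjoining the functions $-f_i$ to the family puts absolute values inside both suprema. Integration then extends the $L^p$ form of Pisier's inequality, for such families and with a constant depending on $p$, to $0<p<1$.

For one convex function we can remove both the dilation and the coefficient. The following is the one dimensional step.

\begin{proposition}\label{circle}
Let $h:[0,\infty)\rightarrow[0,\infty)$ be non-decreasing, and let $\xi$ and $Z$ be independent standard normal variables. Then for all $t>0$,
\[
\PP\left\{\int_0^{|\xi|}h(s)\,ds>t\right\}\leq\PP\left\{\frac{\pi}{2}|Z|h(|\xi|)>t\right\}.
\]
\end{proposition}

\begin{proof}
Multiplying $h$ by a constant, we may take $t=\pi/2$. Write $(|\xi|,|Z|)=(r\cos\theta,r\sin\theta)$ and condition on $r$, so that $\theta$ is uniform on $(0,\pi/2)$. Put $u(\theta)=r\sin\theta\,h(r\cos\theta)$. Then $u(\theta)/\theta$ is non-increasing, and
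\[
\int_0^{r\cos\theta}h(s)\,ds=\int_\theta^{\pi/2}u(s)\,ds.
\]
The event on the left of the claimed inequality is therefore an interval $(0,\beta)$, and the event on the right is $Q=\{\theta:u(\theta)>1\}$. Let $\mu$ be the Lebesgue measure of $Q$, and suppose for a contradiction that $\mu<\beta$. Then $\beta>0$, so by continuity $\int_\beta^{\pi/2}u=\pi/2$, that is,
\begin{equation}
\int_\beta^{\pi/2}(u(\theta)-1)\,d\theta=\beta.\label{beta}
\end{equation}
Let $k>0$ be the measure of $(0,\beta)\setminus Q$. Consider $\theta\in Q$ with $\theta>\beta$, and let $\theta_0=\theta/u(\theta)$. By monotonicity of $u(s)/s$, the interval $(\theta_0,\theta]$ lies in $Q$. This implies both $\theta-\theta_0\leq\mu$ and $\theta_0\geq k$, and so
\[
u(\theta)-1=\frac{\theta-\theta_0}{\theta_0}\leq\frac{\mu}{k}.
\]
The set of such $\theta$ has measure $\mu-(\beta-k)<k$, and elsewhere the integrand in (\ref{beta}) is non-positive. Thus $\beta\leq\mu$, a contradiction.
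\end{proof}

\begin{theorem}\label{convex}
Let $f:\R^n\rightarrow\R$ be convex, let $M$ be a median of $f(A)$, and let $Z$ be a standard normal variable independent of $A$. Then for all $t>0$,
\begin{align}
\PP\{f(A)>M+t\}&\leq\PP\left\{\frac{\pi}{2}|Z||\nabla f(A)|>t\right\},\label{upper}\\
\PP\{f(A)<M-t\}&\leq\PP\left\{|Z||\nabla f(A)|>t\right\}.\label{lower}
\end{align}
\end{theorem}

\begin{proof}
Let $G(x)$ be the largest norm of a subgradient of $f$ at $x$. This function is upper semicontinuous, equals $|\nabla f|$ a.e., and bounds the one-sided derivatives of $f$ in all unit directions. For (\ref{upper}) put $\sigma=1$ and $w(s)=\PP\{\frac{\pi}{2}|Z|s>t\}$. For (\ref{lower}) put $\sigma=-1$ and $w(s)=\PP\{|Z|s>t\}$. In both cases $w$ is continuous and non-decreasing on $[0,\infty)$.

Suppose that the inequality in question fails, so $\gamma\{\sigma(f-M)>t\}>\int w(G)\,d\gamma$. Let $b=M+\sigma\delta$ with $\delta>0$ small. Then
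\[
\gamma\{\sigma(f-b)>t\}>\int w(G)\,d\gamma,\qquad\gamma\{\sigma(f-b)<0\}>\frac12.
\]
The second inequality is strict because $f$ lies strictly between $M$ and $b$ on a non-empty open set. Apply localization to the lower semicontinuous functions $1_{\{\sigma(f-b)>t\}}-w(G)$ and $1_{\{\sigma(f-b)<0\}}-1/2$, each multiplied by the Gaussian density. We obtain a probability measure $\nu$ on a segment such that
\begin{equation}
\nu\{\sigma(f-b)>t\}>\int w(G)\,d\nu,\qquad\nu\{\sigma(f-b)<0\}>\frac12.\label{needle}
\end{equation}
The segment is not a point, since the two sets in (\ref{needle}) are disjoint. Identify its relative interior with an interval $J$ by arc length, and regard $f$ and $G$ as functions on $J$. The density of $\nu$ is $e^{-s^2/2}$ times a positive log-concave function. So $\nu$ is the law of $\tau(\xi)$, where $\xi$ is standard normal and $\tau:\R\rightarrow J$ is an increasing $1$-Lipschitz bijection. Write $F=f\circ\tau$.

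\emph{Case $\sigma=1$.} The set $\{F<b\}$ is an interval of normal measure greater than $1/2$, so $F(0)<b$. For $s\geq0$ let $h(s)$ be the positive part of the right derivative of $f$ at $\tau(s)$. Then $h$ is non-decreasing and $h\leq G\circ\tau$. Since $\tau$ is $1$-Lipschitz, $F(s)-F(0)\leq\int_0^sh$. By Proposition \ref{circle},
\[
\PP\{F(\xi)>b+t,\ \xi>0\}\leq\frac12\EE w(h(|\xi|))\leq\EE\left[w(G(\tau(\xi)))1_{\{\xi>0\}}\right].
\]
Reversing the orientation of $J$ gives the same bound on $\{\xi<0\}$. The sum of the two bounds contradicts (\ref{needle}).

\emph{Case $\sigma=-1$.} The set $\{F\leq b\}$ is an interval with endpoints $\alpha<\alpha'$ in $[-\infty,\infty]$, and it contains the non-empty interval $\{F<b-t\}=(\beta,\beta')$. By (\ref{needle}), $2\Phi(\alpha)+2\oP(\alpha')>1$. If $\alpha$ is finite, then $f$ decreases by $t$ between $\tau(\alpha)$ and $\tau(\beta)$, which are at most $\beta-\alpha$ apart. By convexity $G\geq t/(\beta-\alpha)$ to the left of $\tau(\alpha)$. The same reasoning applies at $\alpha'$, and therefore
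\begin{equation}
\int w(G)\,d\nu\geq2\Phi(\alpha)\oP(\beta-\alpha)+2\oP(\alpha')\oP(\alpha'-\beta').\label{low}
\end{equation}
Here and below, a product belonging to an infinite $\alpha$ or $\alpha'$ is read as $0$. We claim that $\nu\{f<b-t\}=1-\Phi(\beta)-\oP(\beta')$ is at most the right side of (\ref{low}), contrary to (\ref{needle}). If $\alpha>0$, it is at most $\oP(\beta)\leq2\Phi(\alpha)\oP(\beta-\alpha)$. The case $\alpha'<0$ is symmetric. If $\alpha\leq0\leq\alpha'$, log-concavity of $\Phi$ gives
\[
\Phi(\beta)\geq2\Phi(\alpha)\Phi(\beta-\alpha),\qquad\oP(\beta')\geq2\oP(\alpha')\Phi(\alpha'-\beta'),
\]
and the claim follows on subtracting these from $1<2\Phi(\alpha)+2\oP(\alpha')$.
\end{proof}

For example, let $(W_i)$ be a finite Gaussian family with arbitrary means and with standard deviations $\sigma_i$, and let $i^*$ be the random index at which the maximum is attained. By (\ref{upper}), $\max_iW_i-\MM\max_iW_i$ is stochastically dominated by $\frac{\pi}{2}|Z|\sigma_{i^*}$, with $Z$ independent of $i^*$. The classical bound \cite{Bor,ST} involves $\max_i\sigma_i$ instead.

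\begin{proposition}\label{sharp}
Let $n=1$, $E=\R$ and $\varphi=|\cdot|$.

\noindent I. For all $\kappa\in(0,1)$ and $K\geq2$ there exist $t,L>0$ and a convex $L$-Lipschitz function $f$ such that both $\PP\{f(A)-f(B)>t+KL\}$ and $\PP\{f(A)-\MM f(A)>t+KL\}$ exceed $K\,\PP\{\kappa Y>t\}$. Hence $\pi/2$ cannot be lowered in Theorem \ref{main}, Theorem \ref{lip} II, Theorem \ref{process} or (\ref{upper}), even if the numerical constants are increased.

\noindent II. Neither (\ref{upper}) nor (\ref{lower}) remains true if its right side is multiplied by a constant less than $1$.

\noindent III. There is no $K$ such that $\PP\{X>Kt\}\leq K\,\PP\{Y>t\}$ for all Lipschitz $f$ and all $t>0$. The number $21$ in Theorem \ref{lip} II cannot be replaced by a number less than $1/4$.
\end{proposition}

\begin{proof}
For I, let $t=\kappa\pi/2$ and choose $a\in(0,1)$ with $\arcsin a>t$. For $r>0$ let $f=0$ on $(-\infty,0]$ and
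\[
f(x)=\int_0^x\left(r^2-\min\{s,ar\}^2\right)^{-1/2}ds,\qquad x>0.
\]
This function is convex, $\MM f(A)=0$, $f(ar)=\arcsin a$, and $L=r^{-1}(1-a^2)^{-1/2}$. If $\kappa Y>t$ then $|B|f'(A)>1$, which forces $A^2+B^2>r^2$. So $\PP\{\kappa Y>t\}\leq e^{-r^2/2}$. For large $r$ we have $t+KL<\arcsin a$, and then both events in the statement contain $\{A>ar,B<0\}$. Its probability $\oP(ar)/2$ exceeds $Ke^{-r^2/2}$ once $r$ is large enough. (For Theorem \ref{process}, use $\kappa(1+\eps)$ in place of $\kappa$, with $\eps$ small.)

For II, take $f(x)=\max\{x,-\delta\}$ with $\delta>0$. As $t\rightarrow0^+$, both left sides tend to $1/2$ and both right sides tend to $\Phi(\delta)$. Now let $\delta\rightarrow0^+$.

For III, take $f(x)=\min\{x_+,\delta\}$, so $L=1$. Then $\PP\{Y>0\}\leq\delta/2$, while $\PP\{X\geq\delta\}=\oP(\delta)$. The first assertion follows by taking $t<\delta/K$ with $\delta$ small, and the second by taking $t=0$ and $\delta=1/4$.
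\end{proof}

The constants $12$, $21$ and $180$ have not been optimized. We do not know whether $\ln(2/x)$ can be replaced by a multiple of its square root in Theorem \ref{lip}, or whether Theorem \ref{process} holds with no dilation and a universal coefficient.

\end{document}
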